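Claude

*Autonomous unpublished manuscript*

Statistics

# A polynomial price for convex penalties in regression and inverse problems

**Abstract**

We bound from below the error of every estimator obtained by adding a deterministic convex penalty to a given quadratic contrast, under Gaussian noise. For a broken line with one unknown knot, penalized least squares cannot converge in sup norm faster than $n^{-1/3}$, whereas the minimax rate is $n^{-1/2}$. We then consider the translates of a known singular profile, observed through a mildly ill-posed periodic convolution whose output has a square integrable derivative. For a scale of Sobolev contrasts, we determine up to logarithms the best $L^2$ rate of convex penalties. For a jump and an index of ill-posedness $t>1/2$, least squares loses a power of $n$ if and only if $t<1$. The contrast that inverts the operator always loses one, and a weak enough contrast loses none. These losses persist when an oracle picks the best of $n^{o(1)}$ penalties.

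**Résumé**

**Un prix polynomial pour les pénalités convexes en régression et dans les problèmes inverses.** En présence d'un bruit gaussien, nous minorons l'erreur de tout estimateur associant une pénalité convexe déterministe à un contraste quadratique donné. Pour une ligne brisée en norme uniforme, et pour la déconvolution d'un profil singulier de position inconnue dont l'image appartient à $H^1$, nous obtenons la meilleure vitesse de ces estimateurs à un facteur logarithmique près. Elle peut être plus lente que la vitesse minimax d'une puissance de $n$.

## 1. Introduction

A convex penalty fixed in advance can often replace a search through many models. Following [11], Loubes [10] proposed one such procedure for regression, inverse problems and density estimation: an $\ell^1$ penalty whose weight does not depend on the regularity of the target. His framework asks for sparsity in an orthonormal basis, which in the inverse problem also diagonalizes the operator. Many simple signals are not tied to a basis, the first example being a single kink or jump at an unknown place. Is some other convex penalty optimal for them? This Note shows that the answer can be negative, by a power of the sample size, when the loss is stronger than the prediction norm. It also computes that power.

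The known positive results give no hint of this. Soft thresholding is nearly minimax over Besov balls for a wide range of losses [6]. In quadratic prediction loss, total variation methods estimate splines with a few separated knots at an almost parametric rate [9]. Non-convex fits locate kinks and smoothed jumps at rate $n^{-1/2}$ [8,4]. Negative results are available for separable penalties [15], for combinations of given norms [13], and in terms of quantities attached to a given penalty [3]. The closest work is that of Celentano and Montanari [5], see also [14]. It treats general convex penalties, but for random designs in the proportional regime, where limiting risks are compared rather than rates. To our knowledge, no polynomial loss of rate valid for all convex penalties was known in these nonparametric models. Our bounds assume neither structure nor computability of the penalty.

Section 2 describes the estimators and proves a general inequality. Section 3 applies it to regression, to deconvolution and to a redundant dictionary, with upper bounds that match up to logarithms. We do not treat non-quadratic contrasts, or a smoothing parameter chosen from the data over a continuum.

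## 2. M-estimation with an arbitrary convex penalty

Let $\mathcal F$ be a real vector space, with a norm $\|\cdot\|$ that measures the error, and let $\Phi:\mathcal F\to\mathbb R^d$ be linear. We observe
$$y=\Phi f_0+\varepsilon\xi ,$$
where $\xi$ is standard Gaussian and $f_0$ belongs to a class $\mathcal C\subset\mathcal F$. Write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and put
$$\|z\|_*=\sup\{\langle z,\Phi f\rangle:\ \|f\|\le1\}.$$

For a symmetric positive semidefinite matrix $W$ and a proper convex function $I:\mathcal F\to(-\infty,+\infty]$, consider
$$\hat f(y)\in\arg\min_{f\in\mathcal F}\big\{\langle W(y-\Phi f),y-\Phi f\rangle+I(f)\big\}.\tag{1}$$
We assume that minimizers exist and fix a measurable selection. The penalty $I$ includes the smoothing parameter and any convex constraint. It may depend on $\Phi$, $W$, $\varepsilon$, $\mathcal C$ and the loss, but not on $y$.

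Optimality gives $2\langle W(y-\Phi\hat f),\Phi(g-\hat f)\rangle\le I(g)-I(\hat f)$ for every $g$. Let $\hat f=\hat f(y)$ and $\hat f'=\hat f(y')$. Adding the two corresponding inequalities yields the classical monotonicity property [12]
$$\big\langle W\big[(y-\Phi\hat f)-(y'-\Phi\hat f')\big],\ \Phi(\hat f-\hat f')\big\rangle\ge0.\tag{2}$$
Our lower bounds use no other property of (1).

The *accuracy* of a list of estimators $\hat f_1,\dots,\hat f_N$ is the infimum of the numbers $R$ such that
$$\mathbf P\Big(\min_{l\le N}\|\hat f_l-f_0\|\le R\Big)\ge\tfrac12\qquad\text{for every }f_0\in\mathcal C.$$
For a given $W$, let $\rho_N$ be the best accuracy of a list of $N$ estimators of the form (1). Let $\rho^*$ be the best accuracy of one unrestricted estimator. Any rule that selects among $N$ convex penalties, such as cross-validation on a grid, has worst-case expected error at least $\rho_N/2$.

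By the Neyman–Pearson lemma,
$$\mathbf P(\xi\in E)\ge\tfrac12,\quad |u|\le1\quad\Longrightarrow\quad\mathbf P(\xi+u\in E)\ge\mathbf P(\xi_1>1)>\tfrac17.\tag{3}$$
Seven events of probability greater than $1/7$ cannot be disjoint. Hence $\rho^*\ge R$ whenever seven elements of $\mathcal C$ are pairwise more than $2R$ apart and have images under $\Phi$ within $\varepsilon$ of a common point. We call this the seven-point bound.

The bound for convex penalties rests on two objects: a chain $g_0,\dots,g_M$ in $\mathcal C$, and vectors $v_0,\dots,v_M$ in $\mathbb R^d$. First, $v_i$ is a feature of $g_i$ that is small enough for the noise to erase. For some $\kappa>0$ and $V<\infty$, we require
$$|v_i|\le\varepsilon,\qquad\|Wv_i\|_*\le V,\qquad\langle W(v_i-v_j),\Phi(g_i-g_j)\rangle\ge\kappa\quad(i\ne j).\tag{4}$$
Second, the chain bends little in the dual norm. With $d_i=W\Phi(g_{i+1}-g_i)$, we require
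$$\|d_0\|_*+\sum_{i=1}^{M-1}\|d_i-d_{i-1}\|_*\le\Gamma.\tag{5}$$

**Theorem 1.** *If (4) and (5) hold and $M\ge14N$, then*
$$\rho_N\ \ge\ \frac{\kappa}{4V+588\,N^2\,\Gamma/M}.\tag{6}$$

**Proof.** Let $R$ satisfy the condition defining the accuracy of $\hat f_1,\dots,\hat f_N$. Use the same noise at every point of the chain, and put
$$y_i=\Phi g_i+\varepsilon\xi-v_i.$$
By (3), each event $\{\min_l\|\hat f_l(y_i)-g_i\|\le R\}$ has probability greater than $1/7$. So for some value of $\xi$, at least $M/7$ of these events occur. Fix that value. There are then one estimator $\hat f$ in the list and indices $i_1<\dots<i_m$, with $m\ge M/(7N)\ge2$, such that the errors
$$e_b=\hat f(y_{i_b})-g_{i_b}$$
satisfy $\|e_b\|\le R$.

Write $\Delta e_b=e_{b+1}-e_b$, $\Delta g_b=g_{i_{b+1}}-g_{i_b}$ and $\Delta v_b=v_{i_{b+1}}-v_{i_b}$. The residual at $y_{i_b}$ is $\varepsilon\xi-v_{i_b}-\Phi e_b$. The noise therefore cancels in (2), which reads
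$$\langle W(\Delta v_b+\Phi\Delta e_b),\ \Phi\Delta g_b+\Phi\Delta e_b\rangle\le0.$$
Drop the nonnegative term $\langle W\Phi\Delta e_b,\Phi\Delta e_b\rangle$ and use (4). This gives
$$\kappa\le4VR-\langle W\Phi\Delta g_b,\Phi\Delta e_b\rangle.\tag{7}$$

Set $\omega_b=1/(i_{b+1}-i_b)$, $\Omega=\sum_{b<m}\omega_b$ and $\bar d_b=\omega_bW\Phi\Delta g_b$. Multiply (7) by $\omega_b$, sum over $b$, and sum by parts:
$$\kappa\Omega\le4VR\,\Omega+R\Big(\|\bar d_1\|_*+\|\bar d_{m-1}\|_*+\sum_{b=2}^{m-1}\|\bar d_b-\bar d_{b-1}\|_*\Big).$$
We have $\bar d_b=\mathbf E\,d_{U_b}$, where $U_b$ is uniform on $\{i_b,\dots,i_{b+1}-1\}$. Since $U_1<U_2<\cdots$, Jensen's inequality and (5) bound the last sum by $\Gamma$. Each of the two end terms is also at most $\Gamma$. Thus $\kappa\le R(4V+3\Gamma/\Omega)$.

Finally, the Cauchy–Schwarz inequality gives $\Omega\ge(m-1)^2/M\ge M/(196N^2)$. $\square$

The summation is the decisive step. A single use of (2) compares $\kappa$ with the increment $d_i$. Along the chain only the variations of $d_i$ remain, and these can be smaller by a factor of order $M$. Adding two-point inequalities along a reversible chain is an idea familiar from Ball's work on Lipschitz extension [2].

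## 3. Application to estimation problems

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, $N$ or the location of the singularity. Each lower bound also holds for every class containing the one stated.

### 3.1. Direct model

We observe $y_j=f_0(j/n)+\xi_j$ for $j=1,\dots,n$, where $f_0$ is one of the broken lines
$$x\mapsto(x-\tau)_+,\qquad 1/4\le\tau\le3/4.$$
Here $\mathcal F=\mathbb R^n$, $\Phi=\mathrm{id}$ and $\varepsilon=1$. The contrast is least squares, $W=\mathrm{id}/n$. The loss is the empirical norm $\|f\|_r=(n^{-1}\sum_j|f(j/n)|^r)^{1/r}$, read as a maximum when $r=\infty$. Then $\|Wz\|_*=\|z\|_{r'}$, where $1/r+1/r'=1$.

**Theorem 2.** *Let $2<r\le\infty$. For $n$ large and $N\le\sqrt n$,*
$$\rho^*\asymp n^{-1/2},\qquad\rho_N\ge c\,(nN^4)^{-\frac13(1+\frac1r)}.$$
*If $n$ is a power of two, an $\ell^1$ penalty in an orthonormal basis gives*
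$$\rho_1\le C\,(\log n/n)^{\frac13(1+\frac1r)}.$$

So $\ell^1$ is the best convex penalty up to a logarithm, and it still loses a power of $n$ for every $r>2$. In sup norm, its exponent on this one-parameter family is that of the whole Lipschitz ball.

**Proof.** *Minimax rate.* The distance between two broken lines with knots $\tau,\sigma$ is of order $|\tau-\sigma|$, both in $\|\cdot\|_r$ and in $\|\cdot\|_2$. Averaging $j/n-y_j$ over $j>3n/4$ estimates $\tau$ at rate $n^{-1/2}$. The seven-point bound gives the converse.

*Lower bound.* Put
$$B=\lceil n(nN^4)^{-1/3}\rceil,\qquad h=B/n\asymp(nN^4)^{-1/3},\qquad M=\lfloor1/(5h)\rfloor.$$
For $0\le i\le M$, let $g_i$ have its knot at $\tau_i=(\lceil n/4\rceil+2Bi+\frac12)/n$. For large $n$, these knots lie in $[1/4,3/4]$ and $M\ge14N$.

Split the $4B$ design points of $(\tau_i-2h,\tau_i+2h)$ into four consecutive groups of $B$ points. Let $v_i$ take the values $(4B)^{-1/2}(1,-1,-1,1)$ on these groups, and vanish elsewhere. Then $|v_i|=1$, and $v_i$ is orthogonal to affine functions. For $j\ne i$, the function $g_j$ is affine on the support of $v_i$, so $\langle v_i,g_j\rangle=0$. Moreover $\langle v_i,g_i\rangle=B^{3/2}/(2n)$. Hence (4) holds with
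$$\kappa=n^{-1/2}h^{3/2},\qquad V\asymp n^{-1/2}h^{1/2-1/r}.$$

Next, $\|g_1-g_0\|_{r'}\le2h$. Each second difference $g_{i+1}-2g_i+g_{i-1}$ is bounded by $2h$ and supported on $4B$ points. So (5) holds with $\Gamma/M\lesssim h^{2-1/r}$, and (6) becomes
$$\rho_N\gtrsim\frac{h^{1+1/r}}{1+N^2n^{1/2}h^{3/2}}\asymp h^{1+1/r}.$$

*Upper bound.* We use the discrete form of Alpert's basis [1], orthonormal for the empirical scalar product. It contains two affine functions. For each dyadic block of at least four points, it also contains two functions supported on the block, affine on each half, and orthogonal to affine functions.

On a block of length $h$, these functions satisfy $\|\varphi\|_r\lesssim h^{1/r-1/2}$. The coefficients of $f_0$ vanish on all blocks of that length except at most one, where they are $O(h^{3/2})$.

Take $I(f)=2\lambda\sum_j|\alpha_j|$, where the $\alpha_j$ are the coefficients of $f$ and $\lambda=2\sqrt{\log n/n}$. Then (1) is soft thresholding. With probability at least $1-1/n$, all noise coefficients are at most $\lambda$ in absolute value. On this event the error on a true coefficient $\alpha$ is at most $\min(|\alpha|,2\lambda)$, as in [6]. Since $r>2$,
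$$\|\hat f-f_0\|_r\lesssim\lambda+\sum_{h\text{ dyadic}}h^{1/r-1/2}\min(h^{3/2},\lambda)\lesssim\lambda^{\frac23(1+\frac1r)}.\qquad\square$$

### 3.2. Inverse model

Identify a real periodic function of mean zero with its complex Fourier coefficients $(f_k)_{k\ge1}$, and take $\|f\|^2=\sum_k|f_k|^2$. We observe
$$y_k=\lambda_kf_{0,k}+\varepsilon\xi_k,\qquad1\le k\le n,\qquad\varepsilon=n^{-1/2},$$
where $\mathbb C^n$ is identified with $\mathbb R^{2n}$. The singular values are positive with $\lambda_k\asymp k^{-t}$, so $t$ is the index of ill-posedness. The class consists of the translates of a known profile:
$$\mathcal C=\big\{(c_ke^{-\mathrm ik\tau})_{k\ge1}:\ \tau\in\mathbb R/2\pi\mathbb Z\big\},\qquad|c_k|\asymp k^{-s-1/2}.$$
A single jump, $c_k=1/(\mathrm ik)$, has $s=1/2$. A single kink, $c_k=k^{-2}$, has $s=3/2$.

The contrast is $\sum_{k\le n}w_k|y_k-\lambda_kf_k|^2$, with $w_k\asymp k^{2a}$. Least squares corresponds to $a=0$. The contrast of [10], which divides by the singular values, corresponds to $a=t$.

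**Theorem 3.** *Let $s,t>0$, $s+t>1$ and $a\le t$. Put*
$$D=\max\{1,\ \min(s+t,\ 2+2a-t)\}.$$
*For $n$ large,*
$$c\,n^{-\frac12\min(1,s)}\le\rho^*\le C(\log n)^{1/2}\,n^{-\frac12\min(1,s)},$$
$$c\,(\log n)^{-1/2}\,n^{-\frac12\min(1,s/D)}\le\rho_1\le C(\log n)^2\,n^{-\frac12\min(1,s/D)}.$$
*If $D>1$ and $N\le n^{1/(5D)}$, then moreover*
$$\rho_N\ge c\,(\log n)^{-1/2}(nN^4)^{-s/(2D)}.$$
*The logarithms in the lower bounds can be omitted unless $s+2t-2a=2$.*

Convex penalties therefore lose a power of $n$ if and only if $2+2a-t>\max(1,s)$. For a kink and least squares, this means $t<1/2$. For a jump with $t>1/2$, the minimax rate is $n^{-1/4}$, and the best convex rates are as follows, up to logarithms.

| Contrast | Index | Best rate of a convex penalty |
|---|---|---|
| $a=t$ | $t>1/2$ | $n^{-1/(4t+2)}$ |
| $a=0$ | $1/2<t\le3/4$ | $n^{-1/(4t+2)}$ |
| $a=0$ | $3/4\le t\le1$ | $n^{-1/(8-4t)}$ |
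| $a\le(t-1)/2$ | $t>1/2$ | $n^{-1/4}$ |

For $1/2<t<1$, no convex penalty makes the Gaussian likelihood optimal. The minimax exponent is recovered by measuring the residual in a weaker norm.

The proof uses the estimate
$$J^{-1}\sum_{J<k\le2J}|1-e^{\mathrm iku}|^2\gtrsim\min(1,J^2u^2),\qquad J\ge4,\quad|u|\le\pi.\tag{8}$$
To check it, call the left side $G(u)$. Summing the geometric series gives $G(u)\ge2-2\pi/(J|u|)\ge1$ for $2\pi/J\le|u|\le\pi$. For smaller $u\ne0$, choose an integer $m$ with $2\pi/J\le m|u|\le4\pi/J$, and use $G(mu)\le m^2G(u)$.

For the upper bounds we project the data on the convex hull of slightly shrunken translates. The next lemma shows that this projection is a single translate. Its proof is a dual certificate argument, of the kind used in [7].

Fix a set $S\subset\{1,\dots,n\}$ and write $\langle u,v\rangle_W=\operatorname{Re}\sum_{k\in S}w_ku_k\bar v_k$. Define
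$$x_\sigma=(\lambda_kc_ke^{-\mathrm ik\sigma})_{k\in S},\qquad\zeta(\sigma)=\langle\varepsilon\xi,x_\sigma\rangle_W,$$
$$\psi(u)=\sum_{k\in S}w_k|\lambda_kc_k|^2(1-\cos ku),\qquad A_m=\sum_{k\in S}w_k|\lambda_kc_k|^2k^m.$$

**Lemma.** *Suppose that $\psi(u)\ge\mu\min(1,b^2u^2)$ on $[-\pi,\pi]$, with $\mu,b>0$, and that $\sup|\zeta^{(m)}|\le\nu_m$ for $m=0,1,2$. Put $\delta=\nu_1/(\mu b^2)$, and let $\eta<1$ satisfy*
$$\eta\mu\ge2(\nu_0+\delta A_1)+(\nu_2+\delta A_3)/b^2.\tag{9}$$
*Then the $W$-projection of $y=x_\tau+\varepsilon\xi$ on $(1-\eta)\operatorname{conv}\{x_\sigma\}$ equals $(1-\eta)x_\sigma$, for some $\sigma$ with $|\sigma-\tau|\le\delta$.*

**Proof.** Let $\sigma$ maximize $\langle y,x_\sigma\rangle_W$, with $|\sigma-\tau|\le\pi$. Comparison with $\tau$ gives
$$\psi(\sigma-\tau)\le\zeta(\sigma)-\zeta(\tau)\le\min(2\nu_0,\ \nu_1|\sigma-\tau|).$$
Since $2\nu_0<\mu$, we get first $b|\sigma-\tau|<1$, and then $|\sigma-\tau|\le\delta$.

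Put
$$Z(u)=\langle y-x_\sigma,x_{\sigma+u}\rangle_W=\langle x_\tau-x_\sigma,x_{\sigma+u}\rangle_W+\zeta(\sigma+u).$$
Then $\sup|Z^{(m)}|\le\delta A_{m+1}+\nu_m$. Also $Z'(0)=0$, because $\sigma$ is a maximizer and all translates have the same norm. By (9), for $|u|\le\pi$,
$$Z(u)-Z(0)\le\min\big(2\sup|Z|,\ \tfrac12u^2\sup|Z''|\big)\le\eta\psi(u).$$
Consequently, for every $u$,
$$\langle y-(1-\eta)x_\sigma,\ x_{\sigma+u}-x_\sigma\rangle_W=Z(u)-Z(0)-\eta\psi(u)\le0.$$
This inequality characterizes the projection. $\square$

**Proof of Theorem 3.** *Minimax rate.* For a small shift $u$, the squared distance between two translates is
$$\sum_k|c_k|^2|1-e^{\mathrm iku}|^2\asymp|u|^{2\min(1,s)},$$
with an extra factor $\log(1/|u|)$ when $s=1$. Their images under $\Phi$ are at distance $O(|u|)$, because $s+t>1$. The argument of $y_1/c_1$ gives an estimate of $\tau$ at rate $\varepsilon$, which proves the upper bound on $\rho^*$. The seven-point bound proves the lower one.

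*Lower bound.* Since $\rho_1\ge\rho^*$, it suffices to prove the bound on $\rho_N$ when $D>1$. Put $q=s+2t-2a>0$, so that $D=2a-t+\min(q,2)$. Let
$$J=\lceil(N^2/\varepsilon)^{1/D}\rceil,\qquad h=2\pi/J,\qquad M=\lfloor J/2\rfloor.$$
For large $n$ we have $h\le1$, $2J\le n$ and $M\ge14N$.

Let $g_j$ be the translate by $jh$, for $0\le j\le M$. Let $v_j$ have coordinates $\varepsilon J^{-1/2}(c_k/|c_k|)e^{-\mathrm ikjh}$ for $J<k\le2J$, and zero otherwise. Here $\|z\|_*^2=\sum_k\lambda_k^2|z_k|^2$. By (8), condition (4) holds with
$$\kappa\asymp\varepsilon J^{2a-t-s},\qquad V\asymp\varepsilon J^{2a-t}.$$

Set $\Sigma=\sum_{k\ge1}k^{-2q-1}\min(1,kh)^4$. Then $\|d_j-d_{j-1}\|_*^2\lesssim\Sigma$. Since $\min(1,kh)\ge h$, we also have $\|d_0\|_*^2\lesssim h^{-2}\Sigma$. So (5) holds with
$$\Gamma/M\lesssim\Sigma^{1/2}\lesssim J^{-\min(q,2)},$$
with an extra factor $(\log n)^{1/2}$ when $q=2$. Up to that factor, (6) gives
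$$\rho_N\gtrsim\frac{J^{-s}}{1+N^2\varepsilon^{-1}J^{-D}}\asymp(nN^4)^{-s/(2D)}.$$

*Upper bound.* We choose $O(\log n)$ disjoint blocks $S$ of frequencies, and numbers $\eta_S$. Let $I$ be zero if $f$ vanishes outside the blocks and, on each block,
$$(f_k)_{k\in S}\in(1-\eta_S)\operatorname{conv}\{(c_ke^{-\mathrm ik\sigma})_{k\in S}:\ \sigma\in\mathbb R\}.$$
Let $I=+\infty$ otherwise. This penalty is convex, and (1) splits into one projection per block.

Each $\zeta^{(m)}$ is a stationary Gaussian trigonometric polynomial of degree at most $n$. By Bernstein's inequality, its sup norm is at most twice its largest modulus at $8n$ equispaced points. A union bound shows that, with probability at least $1-1/n$, we may take on all blocks
$$\nu_m=C\bar\varepsilon\Big(\sum_{k\in S}k^{4a-2t-2s-1+2m}\Big)^{1/2},\qquad\bar\varepsilon=\varepsilon\sqrt{\log n}.$$
When the lemma applies, the error at a frequency $k\in S$ is at most $(\eta_S+k\delta)|c_k|$.

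*Case 1: $s+t\le2+2a-t$, so that $D=s+t$.* Let $K$ be the largest power of two with $\bar\varepsilon K^{s+t}\le c_0$, where $c_0$ is a small constant. Take the blocks $(J,2J]$ for $J=4,8,\dots,K$, and the block $\{1,2,3,4\}$, to which we assign $J=1$.

By (8), or by the term $k=1$ for the first block, we can take $b=J$ and $\mu\asymp J^{2a-2t-2s}$. Then
$$A_m\asymp\mu J^m,\qquad\nu_m\asymp\bar\varepsilon J^{s+t}\mu J^m,\qquad J\delta\asymp\bar\varepsilon J^{s+t}.$$
Thus (9) holds with $\eta_S=C\bar\varepsilon J^{s+t}$, which is less than one if $c_0$ is small. The error on the block is $O(\bar\varepsilon J^t)$. Adding the blocks and the discarded frequencies gives
$$\|\hat f-f_0\|\lesssim\bar\varepsilon K^t+K^{-s}\lesssim\bar\varepsilon^{\,s/(s+t)}.$$

*Case 2: $s+t>2+2a-t$.* Put $p=2+2a-t-s$, so that $p<t$ and $D=\max(1,p+s)$. Take the single block $\{1,\dots,K\}$, with $K=\lfloor\varepsilon^{-1/D}\rfloor$. The term $k=1$ allows $b=1$ and $\mu\asymp1$. With $L=\log n$,
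$$\nu_0\le\nu_2\lesssim L\varepsilon(1+K^p),\qquad\delta\lesssim L\varepsilon(1+K^{p-1}),\qquad A_1\le A_3\lesssim L(1+K^{p+1-s-t}).$$
Since $s+t>\max(1,p)$, we get $\delta A_3\lesssim L^2\varepsilon(1+K^p)$. So (9) holds with $\eta=CL^2\varepsilon(1+K^p)$.

The inequality $\varepsilon\le K^{-D}$ gives $\varepsilon K^p\le K^{-s}$ and $\varepsilon K^{1-s}\le K^{-s}$. In particular $\eta<1$ for large $n$, and
$$\|\hat f-f_0\|\lesssim\eta+\delta L^{1/2}(1+K^{1-s})+K^{-s}\lesssim L^2(\varepsilon+\varepsilon^{s/D}).\qquad\square$$

### 3.3. Redundant dictionaries

In the singular basis, adaptation to sparsity costs only a logarithm of the number of basis functions [10]. For a redundant dictionary, the cost for convex penalties can be a power of its size. This happens even with one active atom and an operator that has only two distinct singular values.

Take $\mathcal F=\mathbb R^2\times\mathbb R^{M+1}$ with the Euclidean norm, $\varepsilon=1$, $W=\mathrm{id}$ and
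$$\Phi=\operatorname{diag}(1,1,M^{-1/2},\dots,M^{-1/2}).$$
Let $u_0,\dots,u_M$ be the canonical basis of $\mathbb R^{M+1}$. The atoms are $\varphi_i=(M,i,u_i)$, and
$$\mathcal C=\{\alpha\varphi_i:\ \alpha\ge0,\ 0\le i\le M\}.$$

**Theorem 4.** *In this model, if $M\ge14N$, then*
$$\rho^*\le6,\qquad\rho_N\ge\frac{\sqrt M}{1470\,N^2},\qquad\rho_1\le C\sqrt{M\log M}.$$

**Proof.** Let $P$ be the projection on the first two coordinates. For $i\ne j$, the distance from $\alpha(M,i)$ to the line spanned by $(M,j)$ is at least $\alpha/\sqrt2$. It follows that $\|f-f'\|\le\sqrt5\,|P(f-f')|$ for all $f,f'\in\mathcal C$. Minimizing $|P(y-f)|$ over $\mathcal C$ thus gives an error of at most $2\sqrt5\,|P\xi|$, whose median is less than $6$.

For the lower bound, take $g_i=\alpha\varphi_i$ and $v_i=(0,0,u_i)$. Here $\|z\|_*=|\Phi z|$, and (4) and (5) hold with
$$\kappa=2\alpha M^{-1/2},\qquad V=M^{-1/2},\qquad\Gamma=5\alpha.$$
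Let $\alpha\to\infty$ in (6).

Finally, put an $\ell^1$ penalty on the last $M+1$ coordinates, weighted so that the corresponding observations are soft thresholded at $2\sqrt{\log M}$. With probability at least $1-(M+1)/M^2$, their noise stays below this threshold. Only the active coordinate among them then carries an error, so $\|\hat f-f_0\|\le|P\xi|+4\sqrt{M\log M}$. $\square$
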